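# Optimal Regret for Online Estimation and Coverage Control with Heterogeneous Sensing Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** Robots covering an unknown field must give up good sensing positions in order to learn where the good positions are. McDonald, Wei and Srivastava modeled the field as a multi-fidelity Gaussian process and showed that the estimates produced by their algorithms, SMLC and DMLC, converge in probability. We determine the optimal order of regret in their model. We propose Barrier Sequencing of Multi-fidelity Learning and Coverage (BMLC) and prove that, for positive fields, its Bayesian coverage regret over $T$ iterations is $O(\sqrt T)$. The bound has no logarithmic factor and requires no smoothness beyond continuity. Under a condition met by the squared exponential and all Matérn kernels, we prove three further results. Every policy incurs regret $\Omega(\sqrt T)$, even if it knows the lower fidelities exactly. The order $\sqrt T$ is attainable against the globally optimal configuration as well. Finally, the estimated centroids of SMLC, DMLC and BMLC converge almost surely to a single centroidal configuration of the true field.

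## I. Introduction

A multi-robot team is often deployed with only a rough picture of the process it must monitor. Ground robots tracking soil contamination, for example, may start from an aerial survey and correct it with their own measurements. A robot can measure only where it stands, so each informative measurement takes it away from its post. The goal of this paper is to determine how much performance must be lost in this way.

In the *coverage* problem [1], agents place themselves according to a sensory function $\phi$ that describes the demand for service. When $\phi$ is known, Lloyd's algorithm approaches the set of centroidal configurations [2]. It converges to a single one if that set is finite [1], or under an analyticity-type condition on $\phi$ [3].

For unknown $\phi$, Todescato et al. [4] combined Lloyd's algorithm with Gaussian process (GP) regression. McDonald, Wei and Srivastava [5] extended this approach to data of several fidelities through stochastic (SMLC) and deterministic (DMLC) sequencing of learning and coverage. Their main result is that the estimate converges pointwise in probability, so that the estimated Lloyd iteration tracks the true one over windows of fixed length. They study regret numerically.

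On finite graphs with a squared exponential kernel, the same authors proved a regret bound of $O(T^{2/3}\log^3T)$ [6], and they later obtained sublinear regret for multiple tasks [7]. Regret against the global optimum is studied by Benevento et al. [8], assuming that Lloyd's algorithm finds global minimizers. It is also studied by Du et al. [9], whose algorithm receives an extra measurement at each step that is not charged to the regret. We know of no earlier lower bound for the problem.

We work in the continuous model of [5], with its definition of regret, and prove the following.

1. A new algorithm, BMLC, has regret $O(\sqrt T)$ for every continuous GP prior. The explicit bound quantifies the value of low-fidelity data (Theorem 3).
2. Under SMLC, DMLC and BMLC, the estimate converges uniformly and the estimated centroids converge to one centroidal configuration of $\phi$, almost surely (Theorem 6).
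3. A variant of BMLC has regret $O(\sqrt T)$ against the global optimum (Theorem 8).
4. Every policy has regret $\Omega(\sqrt T)$, so both upper bounds have optimal order (Theorem 9).

Items 2–4 use a richness assumption on the highest-fidelity kernel.

Section II formulates the problem. Section III presents BMLC and proves these results. Section IV derives improved bounds for two earlier algorithms, and Section V concludes.

## II. Preliminaries & Problem Formulation

### A. Coverage Loss and Regret

Let $\mathcal D\subset\mathbb R^d$ be compact and convex, with volume $|\mathcal D|>0$ and diameter $\Delta$. The setting of [5] is $d=2$. A *configuration* is a tuple $\eta\in\mathcal D^N$ of distinct points. Its Voronoi cells
$$v_i=\{q\in\mathcal D:|q-\eta_i|<|q-\eta_j|\ \text{for all } j\ne i\}$$
are convex, have positive volume, and cover $\mathcal D$ up to a null set. Put $\ell_\eta(q)=\min_i|q-\eta_i|^2$. For $\psi\in C(\mathcal D)$, define
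$$\mathcal L_\psi(\eta)=\int_{\mathcal D}\ell_\eta\,\psi,\qquad G_\psi(\eta)=\Big(\int_{v_i}(q-\eta_i)\psi(q)\,dq\Big)_{i\le N}\in\mathbb R^{dN}.$$
The loss $\mathcal L_\psi$ is defined and Lipschitz on all of $\mathcal D^N$, because
$$\|\ell_\eta-\ell_{\eta'}\|_\infty\le2\Delta|\eta-\eta'|.\tag{1}$$

For $\phi>0$, cell $v_i$ has mass $m_i=\int_{v_i}\phi$ and centroid $c_i=m_i^{-1}\int_{v_i}q\,\phi(q)\,dq\in v_i$. A Lloyd step replaces each $\eta_i$ by $c_i$, and its fixed points are the *centroidal* configurations. Define
$$r_\phi(\eta)=\sum_im_i|c_i-\eta_i|^2,\qquad r^*_\phi(\eta)=\mathcal L_\phi(\eta)-\min_{\mathcal D^N}\mathcal L_\phi .$$
By the parallel axis identity, $r_\phi$ is the loss saved by moving to the centroids while the cells are held fixed. It is therefore the instantaneous regret of [5, Eq. (10)]. If $0<\phi\le b$, then
$$\frac{|G_\phi(\eta)|^2}{b|\mathcal D|}\le r_\phi(\eta)\le r_\phi^*(\eta)\le \mathcal L_\phi(\eta)\le b\Delta^2|\mathcal D|.\tag{2}$$

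### B. The Multi-fidelity Model

Following [5], [10], let $\phi_1=\delta_1$ and $\phi_f=\rho_{f-1}\phi_{f-1}+\delta_f$ for $2\le f\le s$, and let $\phi=\phi_s$. The $\delta_f$ are independent GPs with continuous means, continuous kernels $k^f$ and continuous sample paths. Finitely many noisy observations of the levels $f<s$ are available before deployment, and all probabilities are conditional on them. A high-fidelity sample at $x$ is $\phi(x)$ plus independent $\mathcal N(0,\sigma^2)$ noise, with $\sigma>0$.

Let $k_n$ be the posterior kernel of $\phi$ after $n$ high-fidelity samples, and let $C_n$ be its integral operator on $L^2(\mathcal D)$. Set
$$\tau=\int_{\mathcal D}k_0(x,x)\,dx,\qquad S=\sigma^2|\mathcal D|+\tau .$$
Thus $\tau$ is the total variance left by the low-fidelity data. We assume $\tau>0$, since otherwise $\phi$ is known.

Let $\mathcal H$ be the reproducing kernel Hilbert space (RKHS) of $k^s$. We use the next assumption only where stated.

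**Assumption 1.** The Lipschitz functions in $\mathcal H$ are dense in $C(\mathcal D)$.

This holds for every stationary kernel with a positive continuous spectral density, including the squared exponential and all Matérn kernels. Indeed, $\mathcal H$ then contains the restrictions of all real functions with smooth, compactly supported Fourier transform.

### C. Online Coverage

At iteration $t$, a *policy* chooses a configuration $\eta^{(t)}$ using past data and independent randomization. Each agent may then take a sample at its own position. We write $\hat\phi^{(t)}$ for the posterior mean at the start of iteration $t$, and define
$$R_T=\sum_{t=1}^Tr_\phi(\eta^{(t)}),\qquad R_T^*=\sum_{t=1}^Tr^*_\phi(\eta^{(t)}).$$

A Gaussian prior also produces functions that change sign, for which centroids need not exist. We therefore state guarantees on the event $\{\phi>0\}$, or on
$$\mathcal A=\{a\le\phi\le b\text{ on }\mathcal D\},\qquad 0<a<b.$$
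The algorithms do not know $a$ or $b$. Under Assumption 1, the events $\{\phi\ge0\}$ and $\{\phi>0\}$ differ by a null set (Proposition 5). All ties below are broken measurably.

## III. Algorithm Design and Analysis

Two observations guide the design. Coverage depends on $\phi$ only through integrals, so the relevant uncertainty is the operator norm $\|C_n\|$. Moreover, $r_\phi$ is quadratic in the centroid errors, so it is controlled by their variances.

### A. Barrier Sequencing of Multi-fidelity Learning and Coverage (BMLC)

*Sampling points.* Given $x_1,\dots,x_n$, let $\tilde k_n$ be the continuous kernel of $C_n(I-\frac{n+1}{S}C_n)^{-1}$, and choose
$$x_{n+1}\in\arg\max_{x\in\mathcal D}\ \frac{\int_{\mathcal D}\tilde k_n(x,q)^2\,dq}{\sigma^2+\tilde k_n(x,x)}.\tag{3}$$
Proposition 1 shows that this rule is well defined. It does not use the measured values, so the points can be computed before deployment.

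*Schedule.* Fix $\gamma\in(0,1]$. The number of samples collected before iteration $t$ is
$$n_t=\max\{0,\lceil\gamma\sqrt t-S/\tau\rceil\}.$$
Then $n_1=0$, $n_{t+1}-n_t\in\{0,1\}$ and $n_t\le\gamma\sqrt t$. With $\varepsilon_n=(1/\tau+n/S)^{-1}$, we have
$$\varepsilon_{n_t}\le\min\{\tau,\ S/(\gamma\sqrt t)\}.\tag{4}$$

*Safeguarded Lloyd step.* Given a configuration $\eta$ and an estimate $\hat\phi$, let $z_i$ minimize $\int_{v_i}|q-z|^2\hat\phi(q)\,dq$ over $z\in\overline{v_i}$, and put
$$\eta_i^+=\begin{cases}z_i,&z_i\in v_i,\\ (z_i+\eta_i)/2,&\text{otherwise.}\end{cases}\tag{5}$$
Since $\eta_i^+\in v_i$, the result is a configuration. When $\hat\phi>0$, this is the ordinary Lloyd step for $\hat\phi$.

> **Algorithm 1: BMLC.** Start from any configuration of generators $\hat c^{(0)}$. For $t=1,2,\dots$:
>
> 1. Compute $\hat\phi^{(t)}$ from the low-fidelity data and the first $n_t$ samples.
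> 2. Obtain $\hat c^{(t)}$ from $\hat c^{(t-1)}$ by (5), using $\hat\phi^{(t)}$.
> 3. If $n_{t+1}>n_t$, the agent whose generator is nearest to $x_{n_t+1}$ moves there and samples.
> 4. Every other agent $i$ moves to $\hat c_i^{(t)}$.

The variant **BMLC-G** replaces line 2 by choosing any configuration $\hat c^{(t)}$ that minimizes $\mathcal L_{\hat\phi^{(t)}}$ to within $\varepsilon_{n_t}$. By (1), a finite grid search suffices, although its cost is exponential in $N$.

### B. Regret of BMLC

We first show that all integrals of $\phi$ are learned at a parametric rate. The proof adapts the lower-barrier argument of Batson, Spielman and Srivastava [11], which has also been used for sampling recovery [12], [13].

**Proposition 1 (Uncertainty Reduction).** *Rule (3) is well defined, and $\|C_n\|\le\varepsilon_n$ for all $n\ge0$.*

*Proof.* Let $\mathcal H_0$ be the RKHS of $k_0$, let $\kappa_x=k_0(x,\cdot)$, and let $J:\mathcal H_0\to L^2(\mathcal D)$ be the inclusion. Put
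$$\Sigma=J^*J=\int_{\mathcal D}\kappa_x\otimes\kappa_x\,dx,\qquad Q_n=I+\sigma^{-2}\sum_{j\le n}\kappa_{x_j}\otimes\kappa_{x_j}.$$
Then $\operatorname{tr}\Sigma=\tau$, $k_n(x,x')=\langle\kappa_x,Q_n^{-1}\kappa_{x'}\rangle$ and $C_n=JQ_n^{-1}J^*$.

We prove by induction that $B_n=Q_n-(n/S)\Sigma$ is positive with bounded inverse, and that $\Phi_n:=\operatorname{tr}(\Sigma B_n^{-1})\le\tau$. These properties give $\Sigma\preceq\tau B_n$, hence $\Sigma\preceq\varepsilon_nQ_n$, and so $\|C_n\|\le\varepsilon_n<S/(n+1)$. In particular, $\tilde k_n$ exists.

The case $n=0$ is immediate. Assume the claim for $n$, and let $w_j\ge0$ be the eigenvalues of $B_n^{-1/2}\Sigma B_n^{-1/2}$. Their sum is $\Phi_n\in(0,S)$. Thus $B=B_n-\Sigma/S$ is positive with bounded inverse, and a Neumann series gives $\tilde k_n(x,x')=\langle\kappa_x,B^{-1}\kappa_{x'}\rangle$. With $u_j=w_j/(1-w_j/S)$, we have
$$U_1:=\sum_ju_j=\operatorname{tr}(\Sigma B^{-1})=\int\tilde k_n(x,x)\,dx,\qquad U_2:=\sum_ju_j^2=\iint\tilde k_n^2 .$$

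Now $B_{n+1}=B+\sigma^{-2}\kappa_{x_{n+1}}\otimes\kappa_{x_{n+1}}$. By the Sherman–Morrison formula, $\Phi_{n+1}$ equals $U_1$ minus the maximum in (3). That maximum is at least the integral of the numerator divided by the integral of the denominator. Hence
$$\Phi_{n+1}\le U_1-\frac{U_2}{\sigma^2|\mathcal D|+U_1}.$$
Let $g=U_1-\Phi_n$. Since $u_j=w_j+u_jw_j/S$, we have $\sum_ju_jw_j=Sg$. The Cauchy–Schwarz inequality gives
$$U_2=Sg+\frac1S\sum_ju_j^2w_j\ \ge\ Sg+\frac{Sg^2}{\Phi_n}\ \ge\ g(S+g)\ \ge\ g(\sigma^2|\mathcal D|+U_1).$$
Therefore $\Phi_{n+1}\le U_1-g=\Phi_n$. ∎

Next we bound the effect of an estimated step on the true loss.

**Proposition 2 (Inexact Lloyd Descent).** *Let $\phi\ge a>0$. In step (5), put*
$$g_i=\int_{v_i}(q-z_i)(\phi-\hat\phi)(q)\,dq,\qquad e=\sum_i\frac{|g_i|^2}{a|v_i|}.$$
*Then $|c_i-z_i|\le|g_i|/m_i$ and*
$$\mathcal L_\phi(\eta^+)\le\mathcal L_\phi(\eta)-\tfrac12r_\phi(\eta)+e.\tag{6}$$

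*Proof.* First-order optimality of $z_i$ in the feasible direction $c_i-z_i$ gives $\langle\int_{v_i}(q-z_i)\hat\phi,\,c_i-z_i\rangle\le0$. Hence
$$m_i|c_i-z_i|^2=\Big\langle\int_{v_i}(q-z_i)\phi,\ c_i-z_i\Big\rangle\le\langle g_i,c_i-z_i\rangle,$$
which proves the first claim.

In both cases of (5), convexity gives $|c_i-\eta_i^+|^2\le|c_i-z_i|^2+\frac12|c_i-\eta_i|^2$. Evaluating $\eta^+$ on the old cells yields
$$\mathcal L_\phi(\eta^+)\le\mathcal L_\phi(\eta)-r_\phi(\eta)+\sum_im_i|c_i-\eta_i^+|^2 .$$
Since $m_i\ge a|v_i|$, (6) follows. ∎

**Theorem 3 (Regret of BMLC).** *For all $T\ge1$ and $0<a<b$, BMLC satisfies*
$$\mathbb E[R_T\mathbf 1_{\mathcal A}]\le b\Delta^2|\mathcal D|\,(2+n_{T+1})+\frac{2N\Delta^2}{a}\min\Big\{\tau T,\ \frac{2S\sqrt T}{\gamma}\Big\}=O(\sqrt T).$$

*Proof.* Let $e_t$ be the quantity $e$ for the update at iteration $t$. Its formula makes sense whether or not $\mathcal A$ occurs. Given the data, $v_i$ and $z_i$ are fixed, and $\phi-\hat\phi^{(t)}$ is centered with covariance $C_{n_t}$. Applying Proposition 1 to each coordinate of $g_i$ gives
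$$\mathbb E[|g_i|^2\mid\text{data}]\le\varepsilon_{n_t}\int_{v_i}|q-z_i|^2dq\le\varepsilon_{n_t}\Delta^2|v_i|.$$
The cell volumes cancel, so $\mathbb Ee_t\le N\Delta^2\varepsilon_{n_t}/a$.

On $\mathcal A$, summing (6) gives
$$\sum_{t=1}^Tr_\phi(\hat c^{(t)})\le2b\Delta^2|\mathcal D|+2\sum_{t=2}^{T+1}e_t .$$
We have $\eta^{(t)}=\hat c^{(t)}$ except at the $n_{T+1}$ sampling iterations. Each of these costs at most $b\Delta^2|\mathcal D|$ by (2). Take expectations and use (4). ∎

Informative low-fidelity data make $\tau$ small. BMLC takes no sample while $T+1\le(S/(\gamma\tau))^2$. As $\tau\to0$ with $T$ fixed, the bound tends to the constant $2b\Delta^2|\mathcal D|$.

### C. Almost Sure Convergence

The remaining results require some geometry. Let $\Omega_h$ be the compact set of configurations whose points are pairwise at least $h$ apart. The next statement is a uniform counterpart of the nondegeneracy theorem in [2].

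**Proposition 4 (Separation).** *Given $0<a<b$, there is $h>0$ such that $r_\phi(\eta)\ge h$ whenever $a\le\phi\le b$ and $\eta$ is a configuration outside $\Omega_h$. Moreover, $r_\phi^*\ge h$ on $\mathcal D^N\setminus\Omega_h$.*

*Proof.* Suppose the first claim fails. Then there are functions $a\le\phi^k\le b$ and configurations $\eta^k$ whose regrets and minimum spacings tend to zero. Pass to a subsequence along which $\eta^k$ converges. Some point $p$ is the limit of $\eta_i^k$ for at least two indices. Let $I$ be the set of all indices with limit $p$.

For large $k$, the cells indexed by $I$ cover a fixed neighborhood of $p$ in $\mathcal D$, up to a null set. Along a further subsequence, one index $i\in I$ therefore has $|v_i^k|\ge\omega>0$. Its mass is at least $a\omega$, so $|c_i^k-\eta_i^k|\to0$.

Fix $j\in I\setminus\{i\}$. Let $u^k$ be the signed distance to the bisector of $\eta_i^k$ and $\eta_j^k$, taken positive on $v_i^k$. Since $u^k(\eta_i^k)\to0$, we get $u^k(c_i^k)\to0$.

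On the other hand, a slab of width $w=\omega/(2\Delta^{d-1})$ meets $\mathcal D$ in volume at most $\omega/2$. As $u^k$ is affine,
$$u^k(c_i^k)=\frac1{m_i^k}\int_{v_i^k}u^k\phi^k\ge\frac{aw\omega}{2b|\mathcal D|},$$
which is a contradiction. The second claim follows from (2) and the continuity of $r_\phi^*$. ∎

**Proposition 5 (Centroidal Configurations of a GP).** *Under Assumption 1, the following hold.*

*(i) For every configuration $\eta$ and finite $F\subset\mathcal D$, the map $\psi\mapsto(G_\psi(\eta),\psi|_F)$ sends the Lipschitz functions in $\mathcal H$ onto $\mathbb R^{dN}\times\mathbb R^F$.*

*(ii) $\mathbb P(\min\phi=0)=0$.*

*(iii) Almost surely on $\{\phi>0\}$, the set $Z$ of centroidal configurations is finite and nonempty, and there is $C_\phi<\infty$ such that*
$$\operatorname{dist}(\eta,Z)^2\le C_\phi\,r_\phi(\eta)\quad\text{for every configuration }\eta.\tag{7}$$

*Proof.* (i) Let $(u,w)$ be orthogonal to the range. By density, the signed measure
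$$\sum_i\langle u_i,q-\eta_i\rangle\mathbf 1_{v_i}(q)\,dq+\sum_{x\in F}w_x\,\mathrm{Dirac}_x$$
is zero. Its absolutely continuous and atomic parts vanish separately, so $u=0$ and $w=0$.

For (ii) and (iii) we use a *shift principle*. Let $\mathcal B\subset C(\mathcal D)$ be universally measurable, and let $\psi_1,\dots,\psi_m\in\mathcal H$. Suppose that $\{\theta\in\mathbb R^m:f+\sum_j\theta_j\psi_j\in\mathcal B\}$ is Lebesgue null for every $f\in C(\mathcal D)$. Then $\mathbb P(\phi\in\mathcal B)=0$.

To see this, use Fubini's theorem to find $\theta$ with $\mathbb P(\phi+\sum_j\theta_j\psi_j\in\mathcal B)=0$. By the Cameron–Martin theorem [14], a shift by an element of $\mathcal H$ preserves the null sets of the law of $\delta_s$. Since $\delta_s$ is independent of $\phi-\delta_s$, the same is true for the law of $\phi$.

(ii) Choose a positive $\psi\in\mathcal H$. For every $f$, the map $\theta\mapsto\min(f+\theta\psi)$ is strictly increasing, so the shift principle applies.

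(iii) The formula for $G_f$ makes sense on the open set of tuples of distinct points of $\mathbb R^d$. It is locally Lipschitz there, because a displacement of size $\epsilon$ changes the cells only within finitely many slabs of width $O(\epsilon)$. Call a zero $\eta$ of $G_f$ *regular* if
$$\liminf_{\eta'\to\eta}\frac{|G_f(\eta')|}{|\eta'-\eta|}>0.$$

Fix a configuration. By (i), there are $\psi_1,\dots,\psi_{dN}\in\mathcal H$ such that the matrix $\Psi(\eta)$ with columns $G_{\psi_j}(\eta)$ is invertible on the closure of a small open ball $U$ around it. For any $f\in C(\mathcal D)$, the map $\Gamma=-\Psi^{-1}G_f$ is Lipschitz on $U$, and
$$G_{f+\sum_j\theta_j\psi_j}(\eta)=\Psi(\eta)\big(\theta-\Gamma(\eta)\big).$$
Suppose this function has an irregular zero $\eta\in U$. Then $\theta=\Gamma(\eta)$, and $\Gamma$ has no invertible derivative at $\eta$. By Rademacher's theorem and the area formula [15], the values of $\Gamma$ at such points form a null set.

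The set of $f$ for which $G_f$ has an irregular zero in $U$ is the projection of a Borel set, so it is universally measurable. By the shift principle it has probability zero. Countably many such balls cover all configurations. Hence, almost surely, every configuration at which $G_\phi$ vanishes is a regular zero.

Fix such a $\phi>0$, and take $h$ from Proposition 4. Then $Z$ is a closed subset of $\Omega_h$ consisting of isolated points, so it is finite. It contains every minimizer of $\mathcal L_\phi$. On $\Omega_h\setminus Z$, the ratio $|G_\phi|/\operatorname{dist}(\cdot,Z)$ has a positive lower bound, by regularity near $Z$ and by compactness elsewhere. Now (2) gives (7) on $\Omega_h$. Outside $\Omega_h$, (7) follows from $r_\phi\ge h$. ∎

We can now replace the finite-window guarantee of [5] by convergence of the whole sequence of generators. Condition (a) below is the conclusion of [5, Propositions 2 and 3]. The theorem thus covers SMLC and DMLC, with any convention that keeps the generators a configuration while the estimate is not positive. The martingale step is standard in sequential GP design [16].

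**Theorem 6 (Almost Sure Convergence).** *Let Assumption 1 hold. Consider BMLC, or any policy such that*

*(a) $\hat\phi^{(t)}(x)\to\phi(x)$ in probability for every $x$; and*

*(b) a configuration of generators is updated infinitely often, each update being the Lloyd step for the current estimate whenever that estimate is positive.*

*Then $\|\hat\phi^{(t)}-\phi\|_\infty\to0$ almost surely. Almost surely on $\{\phi>0\}$, the generators converge to a centroidal configuration of $\phi$.*

*Proof.* By Fernique's theorem, $\mathbb E\|\phi\|_\infty<\infty$. Conditional expectations of an integrable element of a separable Banach space converge almost surely in norm along a filtration [17]. Thus $\hat\phi^{(t)}$ has a uniform limit. Under (a), this limit equals $\phi$ on a countable dense set. For BMLC, Proposition 1 shows that it has the same inner products as $\phi$ with a countable dense subset of $L^2(\mathcal D)$. In either case the limit is $\phi$.

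Fix an outcome with uniform convergence, with $a=\min\phi>0$, and with the conclusion of Proposition 5(iii). Index the generators by their updates, and write $L_t$ and $r_t$ for their true loss and regret. The estimate is eventually positive, so for large $t$, (6) gives
$$L_{t+1}\le L_t-r_t/2+e_{t+1},\qquad e_t\le\Delta^2|\mathcal D|\,\|\phi-\hat\phi^{(t)}\|_\infty^2/a\to0 .$$

Suppose $\liminf L_t<\limsup L_t$. Choose $u<w$ strictly between these limits such that $[u,w]$ avoids the finite set $\mathcal L_\phi(Z)$. By (1) and (7), there is $c>0$ with $r_t\ge c$ whenever $L_t\in[u,w]$. Once $e_{t+1}<\min\{c/2,w-u\}$, the inequality $L_t\le w$ implies $L_{t+1}\le w$. Since $L_t\le w$ infinitely often, we get $\limsup L_t\le w$, a contradiction.

Hence $L_t$ converges and $r_t\to0$. By (7), the generators approach $Z$. They eventually lie in $\Omega_h$, where the masses are bounded below by compactness. By Proposition 2, generator $i$ moves in one update by at most
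$$\sqrt{r_t/m_i}+\Delta\|\phi-\hat\phi^{(t+1)}\|_\infty/a,$$
which tends to zero. A sequence that approaches a finite set with vanishing steps converges to one of its points. ∎

### D. Regret Against the Global Optimum

After $n$ samples, losses are known to accuracy $O(n^{-1/2})$. Using only this fact gives $R_T^*=O(T^{2/3})$ under the best schedule. We show that the estimated minimizer has expected excess loss $O(1/n)$. The analogous rate for finitely many arms is known [18].

We use the noncentered Sudakov–Fernique inequality [19], [20, Theorem 1.2]. If Gaussian vectors $X,Y$ have equal means and $\operatorname{var}(Y_u-Y_w)\le\operatorname{var}(X_u-X_w)$ for all $u,w$, then $\mathbb E\min X\le\mathbb E\min Y$. By monotone convergence, the inequality extends to continuous processes on compact metric spaces.

**Proposition 7 (Cost of Residual Uncertainty).** *Let $X$ and $\hat X=\mathbb E[X\mid\text{data}]$ be jointly Gaussian continuous processes on a compact metric space, and put $\xi=X-\hat X$. If $\operatorname{var}(\xi_u-\xi_w)\le\theta\operatorname{var}(X_u-X_w)$ for all $u,w$, with $\theta\ge0$, then*
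$$\mathbb E\min\hat X-\mathbb E\min X\le\theta\,\mathbb E\max|X-\mathbb EX|.$$

*Proof.* The hypothesis always holds with $\theta=1$, so we may assume $\theta\le1$. Put $Y=X-\theta(X-\mathbb EX)$. Since $\hat X$ and $\xi$ are uncorrelated,
$$\operatorname{var}(\hat X_u-\hat X_w)\ge(1-\theta)\operatorname{var}(X_u-X_w)\ge\operatorname{var}(Y_u-Y_w).$$
The means agree, so $\mathbb E\min\hat X\le\mathbb E\min Y\le\mathbb E\min X+\theta\,\mathbb E\max|X-\mathbb EX|$. ∎

**Theorem 8 (Global Regret of BMLC-G).** *Let Assumption 1 hold. For all $0<a<b$ there is $C<\infty$ such that BMLC-G satisfies $\mathbb E[R_T^*\mathbf 1_{\mathcal A}]\le C\sqrt T$ for every $T\ge1$.*

*Proof.* Take $h$ from Proposition 4. Below, $C$ denotes constants independent of $t$ and $T$.

*Step 1: norm equivalence.* We claim that there is $\lambda>0$ such that
$$\langle f,C_0f\rangle\ge\lambda\|f\|_2^2\quad\text{for all }f=\ell_\eta-\ell_{\eta'}\text{ with }\eta,\eta'\in\Omega_h.\tag{8}$$
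Since $k_0-k^s$ is positive semidefinite, $\langle f,C_0f\rangle\ge\|\int f(x)k^s(x,\cdot)\,dx\|_{\mathcal H}^2$. The right side vanishes only if $\int f\psi=0$ for every $\psi\in\mathcal H$. By Assumption 1, $\langle f,C_0f\rangle>0$ for every nonzero $f\in L^2(\mathcal D)$. It therefore suffices to show that every sequence of nonzero differences $f_k=\ell_{\eta^k}-\ell_{\zeta^k}$, with $\eta^k,\zeta^k\in\Omega_h$, has a subsequence along which $f_k/\|f_k\|_2$ converges in $L^2$.

Pass to a subsequence with $\eta^k\to\eta$ and $\zeta^k\to\zeta$ in $\Omega_h$. If the limits differ as sets, then $\ell_\eta$ and $\ell_\zeta$ have different zeros, so $f_k$ has a nonzero limit. Otherwise, relabel so that $\zeta=\eta$, and pass to a subsequence with $(\eta^k-\zeta^k)/|\eta^k-\zeta^k|\to u$. For $q$ in cell $v_i$ of $\eta$ and all large $k$,
$$f_k(q)=\langle\eta_i^k-\zeta_i^k,\ \eta_i^k+\zeta_i^k-2q\rangle .$$
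By (1) and dominated convergence, $f_k/|\eta^k-\zeta^k|$ converges in $L^2$ to $\sum_i2\langle u_i,\eta_i-q\rangle\mathbf 1_{v_i}$. This limit is nonzero because $|u|=1$, which proves (8).

*Step 2: separated configurations.* Fix $t$, and write $\varepsilon=\varepsilon_{n_t}$, $X=\mathcal L_\phi$ and $\hat X=\mathcal L_{\hat\phi^{(t)}}$. These processes are jointly Gaussian because the sampling points are deterministic. By Proposition 1 and (8), Proposition 7 applies on $\Omega_h$ with $\theta=\varepsilon/\lambda$.

Let $\tilde\eta=\hat c^{(t)}$ if $\hat c^{(t)}\in\Omega_h$, and otherwise let $\tilde\eta$ minimize $\hat X$ over $\Omega_h$. As $\tilde\eta$ is determined by the data,
$$\mathbb EX(\tilde\eta)=\mathbb E\hat X(\tilde\eta)\le\mathbb E\min_{\Omega_h}\hat X+\varepsilon .$$
The nonnegative variable $Y=X(\tilde\eta)-\min_{\Omega_h}X$ therefore satisfies $\mathbb EY\le C\varepsilon$. On $\mathcal A\cap\{\hat c^{(t)}\in\Omega_h\}$, Proposition 4 gives $r_\phi^*(\hat c^{(t)})=Y$.

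*Step 3: other configurations.* Let $W=\max_{\mathcal D^N}|X-\hat X|$. By Proposition 1 and (1), the centered Gaussian process $X-\hat X$ has variance at most $C\varepsilon$ and increment variances at most $C\varepsilon|\eta-\eta'|^2$. Its index set is a bounded subset of $\mathbb R^{dN}$. The tail form of Dudley's entropy bound [21, Section 8.1] thus gives $\mathbb EW^2\le C\varepsilon$.

On $\mathcal A\cap\{\hat c^{(t)}\notin\Omega_h\}$, we have $h\le r_\phi^*(\hat c^{(t)})\le\varepsilon+2W$. Combining the two cases,
$$\mathbb E[r_\phi^*(\hat c^{(t)})\mathbf 1_{\mathcal A}]\le\mathbb EY+\mathbb E(\varepsilon+2W)^2/h\le C\varepsilon_{n_t}.$$
Sum over $t$ using (4), and add $b\Delta^2|\mathcal D|\,n_{T+1}$ for the sampling iterations. ∎

### E. A Matching Lower Bound

A team with small regret stays near finitely many points. It then learns little about perturbations of $\phi$ that vanish at those points, although such perturbations move the centroids. A similar conflict underlies lower bounds in dynamic pricing [22]. Here the uninformative points depend on $\phi$, which we handle through a pathwise bound on the posterior variance.

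**Theorem 9 (Lower Bound).** *Let Assumption 1 hold. For every $\delta\in(0,1)$ there is $c>0$ such that, for every policy and every $T\ge1$,*
$$\mathbb P\big(\phi>0,\ R_T<c\sqrt T\big)\le\delta .$$
*This remains true if the policy is given $\phi_1,\dots,\phi_{s-1}$ exactly. In particular, for all $0<a<b$ there is $c'>0$ such that $\mathbb E[R_T\mathbf 1_{\mathcal A}]\ge c'\sqrt T$ for every policy and every $T\ge1$.*

*Proof.* A policy may ignore information. We can therefore assume that the lower fidelities are revealed and that every agent samples at every iteration. Let $\Lambda_\eta\psi$ be the first coordinate of $G_\psi(\eta)$.

Given the policy's information and randomization at iteration $t$, the variable $\Lambda_{\eta^{(t)}}\phi$ is Gaussian, since adaptive selection of sampling points leaves the GP posterior formulas unchanged. Its variance is
$$V(\eta^{(1)},\dots,\eta^{(t)})=\langle\chi,Q^{-1}\chi\rangle_{\mathcal H}.$$
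Here $\chi\in\mathcal H$ represents $\Lambda_{\eta^{(t)}}$, and $Q=I+\sigma^{-2}\sum_xk^s(x,\cdot)\otimes k^s(x,\cdot)$, with the sum over earlier sampling points. Thus $V$ is a deterministic function of the configurations. By Cauchy–Schwarz, every sequence of configurations and every nonzero $\psi\in\mathcal H$ satisfy
$$V(\eta^1,\dots,\eta^t)\ge\frac{(\Lambda_{\eta^t}\psi)^2}{\|\psi\|_{\mathcal H}^2+\sigma^{-2}\sum_{j<t}\sum_i\psi(\eta_i^j)^2}.\tag{9}$$
Because (9) is deterministic, we may choose $\psi$ depending on $\phi$.

*Step 1: information costs regret.* For an integer $K\ge1$, let $E_K$ consist of the continuous $f$ with $1/K\le f\le K$ such that every finite sequence of configurations satisfies
$$r_f(\eta^t)\ge\frac1K\qquad\text{or}\qquad V(\eta^1,\dots,\eta^t)\ge\frac{1}{K\big(1+\sum_{j<t}r_f(\eta^j)\big)}.\tag{10}$$
These sets are closed, increase with $K$, and do not depend on the policy. We show that almost every positive $\phi$ belongs to one of them.

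Take $h$ and $Z$ from Propositions 4 and 5. Let $F$ be the finite set of points that occur in configurations of $Z$. By Proposition 5(i), for each $\eta\in\Omega_h$ there is a Lipschitz $\psi\in\mathcal H$ with $\psi|_F=0$ and $\Lambda_\eta\psi=2$. By continuity and compactness, there is a finite family of these functions such that each $\eta\in\Omega_h$ has $\Lambda_\eta\psi\ge1$ for some member $\psi$.

By (7), every member $\psi$ and every configuration $\eta$ satisfy
$$\sum_i\psi(\eta_i)^2\le\operatorname{Lip}(\psi)^2\operatorname{dist}(\eta,Z)^2\le\operatorname{Lip}(\psi)^2C_\phi\,r_\phi(\eta).$$
For large $K$, (9) now gives the second alternative in (10) whenever $\eta^t\in\Omega_h$. If $\eta^t\notin\Omega_h$, the first alternative holds because $r_\phi(\eta^t)\ge h$.

Put $\epsilon=\delta/3$. We can thus fix $K$ with $\mathbb P(\phi>0,\ \phi\notin E_K)\le\epsilon$.

*Step 2: uncertainty causes regret.* Call iteration $t$ *typical* if
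$$(\Lambda_{\eta^{(t)}}\phi)^2\ge\epsilon^2\,V(\eta^{(1)},\dots,\eta^{(t)}).$$
A Gaussian variable, whatever its mean, lies strictly within $\epsilon$ standard deviations of zero with probability at most $\epsilon$. By Markov's inequality, at least $T/2$ of the first $T$ iterations are typical with probability at least $1-2\epsilon$.

Suppose this occurs and $\phi\in E_K$. By (2) and (10), each typical $t\le T$ satisfies
$$r_\phi(\eta^{(t)})\ge\frac{\kappa}{1+R_T},\qquad\kappa=\min\Big\{\frac1K,\ \frac{\epsilon^2}{K^2|\mathcal D|}\Big\}\le1 .$$
Summing gives $R_T(1+R_T)\ge\kappa T/2$. If $R_T<\kappa\sqrt T/4$, then $1+R_T\le2\sqrt T$, which contradicts this inequality. The first claim follows with $c=\kappa/4$.

Finally, the support of a centered Gaussian measure is the closure of its RKHS [14]. Hence $\phi$ has full support in $C(\mathcal D)$, and $\mathbb P(\mathcal A)>0$. Taking $\delta=\mathbb P(\mathcal A)/2$ proves the bound in expectation. ∎

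Under Assumption 1, Theorems 3, 8 and 9 together give
$$\inf_{\text{policies}}\mathbb E[R_T\mid\mathcal A]=\Theta(\sqrt T),\qquad\inf_{\text{policies}}\mathbb E[R_T^*\mid\mathcal A]=\Theta(\sqrt T).$$
The events $\{1/K\le\phi\le K\}$ exhaust $\{\phi\ge0\}$ up to a null set. By Markov's inequality, conditionally on $\phi\ge0$, the ratios $R_T/\sqrt T$ for BMLC and $R_T^*/\sqrt T$ for BMLC-G are therefore bounded in probability. By Theorem 9, they are also bounded away from zero in probability.

## IV. Consequences for Earlier Algorithms

*DMLC.* In epoch $j$, DMLC samples greedily until the maximum posterior variance $M$ is $O(\alpha^j)$. It then makes $\Theta(\beta^j)$ Lloyd steps, which we take in the form (5).

Suppose every $k^f$ is squared exponential. Information gain is subadditive over the levels and does not increase when the prior is conditioned on low-fidelity data. The maximal gain from $n$ samples is thus $O(\log^{d+1}n)$ [23, Theorem 5]. The argument of [6, Lemma 1] then gives $M=O(n^{-1}\log^{d+1}n)$.

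Choose $\alpha=\beta^{-1/2}$. The epochs begun by time $T$ have $\beta^j=O(T)$, so they use $O(\sqrt T\log^{d+1}T)$ samples. Since $\|C_n\|\le|\mathcal D|M$, the expected errors in the proof of Theorem 3 sum to $O(\sum_j(\alpha\beta)^j)=O(\sqrt T)$. Therefore
$$\mathbb E[R_T\mathbf 1_{\mathcal A}]=O(\sqrt T\log^{d+1}T).$$
The simulations in [5] use $\alpha=1/\sqrt2$ and $\beta=2$. By Theorem 9, that tuning is optimal up to logarithmic factors.

*Coverage on graphs.* The exponent $2/3$ in [6, Theorem 4] comes from bounding the expected regret by $O(\sqrt M)$ at a configuration–partition pair that is centroidal for $\hat\phi$. Proposition 7 improves this to $O(M)$.

Each of the two terms in that regret is a difference of two losses. It therefore equals one of finitely many linear functionals $X$ of $\phi$, and its posterior mean satisfies $\hat X\le0$. For each fixed $X$, applying Proposition 7 to the pair $(0,-X)$ gives
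$$\mathbb E[X_+\mathbf 1_{\{\hat X\le0\}}]\le\mathbb EX_+-\mathbb E[X\mathbf 1_{\{\hat X>0\}}]=\mathbb EX_+-\mathbb E\hat X_+=O(M).$$
Summing over these functionals replaces $(\beta\sqrt\alpha)^j$ by $(\beta\alpha)^j$ in Step 3 of the proof in [6]. With its other steps unchanged and $\alpha=\beta^{-1/2}$, the bound becomes $O(\sqrt T\log^3T)$.

## V. Conclusion

For standard multi-fidelity GP priors, learning a positive sensory function while covering it costs $\Theta(\sqrt T)$, whether performance is compared with centroidal configurations or with the global optimum. BMLC attains the first rate using Lloyd steps for every continuous prior, and BMLC-G attains the second using a global search. A fixed supply of low-fidelity data postpones the need to explore, but even exact knowledge of the lower fidelities leaves the order unchanged. We also strengthened the guarantees for SMLC and DMLC to almost sure convergence of the estimated centroids.

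These results are Bayesian and, like the regret in [5], do not charge for travel. We have not determined the optimal dependence of the constants on the number of agents.
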